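# Near-Optimal General Contraction Orders of Tree Tensor Networks in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a tree tensor network, the cheapest *linear* contraction order without outer products can be found in polynomial time, but finding the cheapest *general* order is NP-hard. We give a deterministic polynomial-time approximation scheme for the general problem, with outer products allowed. For every fixed $\varepsilon>0$, it returns an order whose total number of scalar multiplications is within a factor $1+\varepsilon$ of the minimum. Degrees and open legs are unrestricted, and leg sizes are given in binary. The scheme covers every network without hyperedges that has treewidth at most two once its open legs are joined to a common vertex. At treewidth three, even an approximation factor of $2^{|I|^{1-\delta}}$ is NP-hard to achieve, where $|I|$ is the input length and $\delta>0$ is fixed.

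## I. Introduction

A tensor network is evaluated by contracting two tensors at a time. The order of these steps determines the number of multiplications, and minimizing this number is NP-hard [1]. Tree networks, which include matrix product states and the Tucker and hierarchical Tucker formats, are the natural place to look for guarantees.

Stoian, Milbradt, and Mendl [2] adapted a join ordering algorithm [3] to compute the optimal *linear* order of a tree network without outer products. Such orders can be far from optimal. Take a central tensor with three neighbors, attach two vectors to each neighbor, and give all legs size $D$. Contracting from the leaves costs $\mathcal O(D^3)$, whereas every linear order without outer products costs at least $D^4$. The authors of [2] therefore seek near-optimal *general* orders in polynomial time, and propose a heuristic for this purpose. In this paper, we show that the goal can be met with a worst-case guarantee.

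**Prior Work.** Xu et al. [4] minimize the most expensive single step of a tree network in polynomial time. For $n$ tensors, this approximates the total cost within a factor $n-1$. We know of no earlier constant-factor guarantee for arbitrary trees. Minimizing the total cost exactly is NP-hard even on stars when outer products are allowed [5]. Matrix chains can be solved exactly [6], and Ottavy et al. [7] recently gave a fully polynomial approximation scheme for ordering Cartesian products, which corresponds to networks with no contracted legs. For generic networks, there are exponential exact methods [8] and effective heuristics [9, 10].

We use several existing ideas. Unrooted contraction trees appear in [11, 12], and the extra vertex for open legs appears in [5]. Our exchange argument for outer products is a variant of that of Pfeifer et al. [8]. Dividing a solution into geometric scales, and repeating earlier work at a scale where it is cheap, is inspired by Sitters' scheme for minimum latency problems [13]. Comparing the cost of a step with the resulting decrease of the optimum follows the local-ratio principle [14].

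**Contribution.** Our main result is an approximation scheme for general contraction orders of tree networks, and of all networks whose closure has treewidth at most two (Sec. III). It rests on a splitting lemma that holds on every topology. Roughly, any way of breaking a large tensor into parts of size at most $X$ along minimum cuts removes almost all of the cost that an optimal order spends well above size $X$ around that tensor. We can therefore optimize a bounded range of sizes and commit to the result. We also show that adding one tensor to a tree network can make the problem inapproximable (Sec. IV).

## II. Background

### A. Networks and Closures

Tensors are vertices. A leg either joins two vertices or is open; there are no hyperedges. We delete legs of size one. The *closure* $G=(V,E)$ is obtained by adding an output vertex, attaching all open legs to it, and fusing parallel legs.

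For disjoint $A,B\subseteq V$, let $w(A,B)$ be the product of the sizes of the legs between them. The empty product is 1. The *size* of $A$ is $f(A)=w(A,V\setminus A)$. As $\log f$ is a cut function,

$$f(A\cup B)\,f(A\cap B)\le f(A)\,f(B).\tag{1}$$

We also often use that a sum of numbers, each at least 2, is at most their product.

The closure of a tree network has treewidth at most two. So do the closures of a closed ring and of the overlap of two matrix product states with open boundaries. Graphs of treewidth at most two are exactly those without a $K_4$ minor. They are subgraphs of 2-trees and always have a vertex with at most two neighbors [15].

### B. Contraction Trees and Their Cost

A *contraction tree* is an unrooted tree with leaf set $V$ in which every other point, called a *node*, has degree three. Rooting it at the output vertex gives an ordinary contraction order, possibly with outer products.

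An edge of the tree divides $V$ into two *sides*, whose common size is the size of the edge. An *inner* edge joins two nodes. A node $p$ divides $V$ into three sides $A,B,C$, and its number of scalar multiplications is

$$c(p)=w(A,B)\,w(B,C)\,w(A,C)=f(A\cup B)\,w(A,B)=\sqrt{f(A)f(B)f(C)}.\tag{2}$$

The cost $\mathcal C(\tau)$ of a tree $\tau$ is the sum of its node costs. We write $\mathrm{OPT}(G)$ for the minimum.

### C. Conventions

In the lemmas and the algorithm below, $G$ is connected and has at least three vertices. Leg sizes are real numbers $2^{j/q}\ge2$, where $q$ is a common integer and both $q$ and the integers $j$ are polynomially bounded. Appendix B reduces every input to this case with an arbitrarily small loss.

## III. Algorithm

**Theorem 1.** *For every fixed $\varepsilon>0$, there is a deterministic polynomial-time algorithm that, given a network with binary leg sizes whose closure $G$ has treewidth at most two, returns a contraction order of cost at most $(1+\varepsilon)\mathrm{OPT}(G)$. No intermediate tensor of this order is more than $1+\varepsilon$ times as large as the largest input or output tensor.*

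We first state the ingredients, which are proved in Appendix A, and then combine them.

### A. Partial Trees

A *partial tree* $F$ is defined like a contraction tree, except that its leaves are the blocks of a partition of $V$. For a block $B$, let $G_B$ be the network obtained by merging $V\setminus B$ into one vertex. Attaching a contraction tree of $G_B$ at each leaf $B$ completes $F$, and the costs add. The price of committing to $F$ is therefore

$$\mathrm{loss}(F)=\mathcal C(F)+\sum_B\mathrm{OPT}(G_B)-\mathrm{OPT}(G).$$

Fix a vertex $s$, which need not be the output vertex. For nonempty $Y\subseteq V\setminus\{s\}$, let

$$r(Y)=\min\{f(W):Y\subseteq W\subseteq V\setminus\{s\}\}.$$

This is a minimum cut computation, and $r$ is monotone under inclusion. We call $B$ *tight* if $f(B)=r(B)$. For tight $B$, Eq. (1) gives

$$f(Y\cap B)\le f(Y)\,\min\{1,\;f(B)/r(Y)\}.\tag{3}$$

The complement of a tight set is connected, since adding to $B$ a component that avoids $s$ would decrease $f(B)$. Hence $G_B$ is a connected minor of $G$.

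### B. Frames

**Definition 1 (Frame).** Let $0<X<f(s)$. An *$(s,X)$-frame* is a partial tree in which $\{s\}$ is a leaf and every other leaf is either

- a *cluster*, meaning a set $B$ with $f(B)\le X$, or
- a single vertex $v$ with $r(\{v\})>X$.

A frame is *reduced* if its clusters are tight and its inner edges have size greater than $X$. The minimum cost of an $(s,X)$-frame is $g_s(X)$.

For example, a Tucker core that absorbs small factor matrices until its size is at most $X$ defines a frame. Its clusters are the absorbed matrices and the rest of the network. Every frame has a node, because $V\setminus\{s\}$ is not an admissible leaf.

For a node $p$, let $Y_p$ be the union of its two sides that avoid $s$.

**Lemma 1.** *We have*

$$g_s(X)=\min_\tau\sum_{p\in\tau:\;r(Y_p)>X}c(p),$$

*where $\tau$ ranges over contraction trees. In particular, $g_s$ is nonincreasing. Any frame can be made reduced in polynomial time without increasing its cost or its largest edge size.*

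Optimal solutions have the following structure.

**Lemma 2.** *Consider an optimal contraction tree, or an optimal frame with as many leaves as possible.*

*(a) Every disconnected side has all its neighbors in a single leaf. If two sides $P,Q$ of a node are adjacent in $G$, then $P\cup Q$ and at least one of $P,Q$ are connected.*

*(b) Suppose $G$ has treewidth at most two. If an inner edge is at least as large as its four adjacent edges, then at each of its ends there is another edge of the same size. In particular, the largest edge size occurs at a leaf.*

### C. The Splitting Lemma

The clusters of a computed frame may cut across an optimal tree in any way. Nevertheless, that tree can be distributed over the clusters, and its large nodes become cheap in the process.

**Lemma 3 (Splitting).** *Let $\tau$ be an optimal contraction tree, and let $B_1,\dots,B_m$ be disjoint tight sets of size at most $X$. Then*

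$$\sum_{i=1}^m\mathrm{OPT}(G_{B_i})\le\sum_{p\in\tau}c(p)\min\Bigl\{1,\frac{X}{r(Y_p)}\Bigr\}+2mX.$$

### D. Tools for Treewidth Two

From now on, $G$ has treewidth at most two and all its vertices have size at most $M$. Let $\varepsilon=1/k$, where $k$ is a large power of four. A vertex is *heavy* if its size exceeds $M/k$.

**Lemma 4 (Computing Frames).** *Fix constants $K$ and $\Gamma$, and let $M/K\le X<f(s)$. In polynomial time, we can either certify that $g_s(X)>\Gamma M^{3/2}$ or find a reduced $(s,X)$-frame of cost at most $(1+\varepsilon)g_s(X)$ whose edges have size at most $M$.*

**Lemma 5.** *If $G$ has $m$ heavy vertices and $s$ is one of them, then $g_s(M/k)\le20mkM^{3/2}$.*

**Lemma 6 (Bisection).** *If $G$ has $m\ge80$ heavy vertices, we can find in polynomial time a partial tree with three leaves $\{s\},B,B'$ such that $B$ and $B'$ are tight for $s$ and each contains at least $m/20$ heavy vertices. Its edges have size at most $M$, and its loss is at most $5M^{3/2}$.*

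### E. Pseudocode

Choose integers $L\ge2$, $N\ge80$, and $L'\ge L$, in this order, such that

$$L(1+\varepsilon)^{2-L}\le\varepsilon,\qquad Lk^{3L/2}\le\varepsilon N,\qquad NL'(1+\varepsilon)^{2-L'}\le\varepsilon.\tag{4}$$

Set $K=k^{L'}$ and $\Gamma=40Nk(1+\varepsilon)^{L'}$.

The algorithm keeps a pool of networks. To *apply* a partial tree, it adds the nodes to the output and replaces the network by the networks $G_B$ with $|B|\ge2$.

The work proceeds in levels, indexed by $M$. Put $X_i=M/k^i$. For a heavy vertex $s$ of a network in the pool, let $F_i(s)$ be the frame that Lemma 4 returns for $X_i$, and let $a_i(s)$ be its cost. If no frame is returned, put $a_i(s)=\infty$.

> **Algorithm 1**
>
> Start with the pool $\{G\}$ and $M=\max_v f(v)$. Repeat until the pool is empty:
>
> 1. While some heavy $s$ has $a_L(s)\le X_L^{3/2}$, call Reduce$(s,L)$.
> 2. While some network has more than $N$ heavy vertices, apply the bisection of Lemma 6.
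> 3. While there is a heavy vertex $s$, call Reduce$(s,L')$.
> 4. Replace $M$ by $M/k$.
>
> **Reduce$(s,\ell)$.** If some $i\in\{2,\dots,\ell\}$ satisfies $a_i(s)\le(1+\varepsilon)a_{i-1}(s)<\infty$, apply $F_i(s)$. This is a *stable step*. Otherwise apply $F_1(s)$. This is a *fallback step*.

The frame $F_1(s)$ always exists. In phase 1, $g_s(X_i)\le g_s(X_L)\le X_L^{3/2}$ for $i\le L$, so all these $a_i(s)$ are finite. In phase 3, Lemma 5 gives $a_1(s)\le40NkM^{3/2}$.

A call to Reduce removes $s$ and creates no heavy vertex. A bisection creates no vertex larger than $M$. Thus every network in the pool is a connected minor of $G$ whose vertices have size at most $M$.

### F. Proof of Theorem 1

Let $A$ be the cost of the output tree. The losses of all applied partial trees telescope to $A-\mathrm{OPT}(G)$. We bound them by type.

#### 1. Stable Steps

Suppose that a frame of cost $c$ is applied at threshold $X$. By Lemma 4,

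$$g_s(kX)\ge c/(1+\varepsilon)^2\ge(1-2\varepsilon)c.$$

Apply Lemma 1 to any completion of the frame. The frame's nodes with $r(Y_p)>kX$ cost at least $(1-2\varepsilon)c$ in total, and each costs more than $kX$. Its other nodes cost at most $2\varepsilon c$ in total, and each costs more than $X$ because the frame is reduced.

The frame therefore has at most $3\varepsilon c/X$ nodes. A frame has at most twice as many clusters as nodes, so the additive term of Lemma 3 is at most $12\varepsilon c$.

In an optimal tree, the nodes with $r(Y_p)>kX$ also cost at least $g_s(kX)$. Lemma 3 multiplies their cost by at most $\varepsilon$. The loss is thus at most

$$c-(1-\varepsilon)(1-2\varepsilon)c+12\varepsilon c\le15\varepsilon c.$$

All stable steps together lose at most $15\varepsilon A$.

#### 2. Fallback Steps

A fallback frame has at most $a_1/X_1$ nodes, so Lemma 3 bounds its loss by $5a_1$. Moreover,

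$$a_1\le(1+\varepsilon)^{2-\ell}g_s(X_\ell).\tag{5}$$

If all $a_i$ are finite, this follows from $(1+\varepsilon)^{\ell-1}a_1\le a_\ell\le(1+\varepsilon)g_s(X_\ell)$. Otherwise we are in phase 3, and $g_s(X_{L'})>\Gamma M^{3/2}\ge(1+\varepsilon)^{L'}a_1$.

We charge these losses to the output tree. For given $M$ and $\ell$, call an edge *large* if its size exceeds $X_\ell$. Let $W_\ell(M)$ be the cost of the nodes that are created at level $M$ or later and touch a large edge. A node created at level $M'$ has edges of size at most $M'$, so it is counted only when $M'\le M<k^\ell M'$. Hence

$$\sum_M W_\ell(M)\le\ell A.\tag{6}$$

For every network $H$ that appears in the pool, the output contains a contraction tree $\tau_H$ of $H$. By Lemma 1, $g_s(X_\ell)$ is at most the cost of the nodes of $\tau_H$ that can be reached from $s$ along large edges.

*Phase 1.* Take $\ell=L$, and consider the networks $H$ at the start of the level. For a heavy $s$, let $\kappa(s)$ be the cost of the nodes of $\tau_H$ reachable from $s$ along large edges. Then $g_s(X_L)\le\kappa(s)$. This also holds in any later network containing $s$, since its tree is part of $\tau_H$.

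A component of large edges with $h\ge3$ heavy leaves has at least $h-2\ge h/3$ nodes with three large edges. Each costs more than $X_L^{3/2}$. Every other component contributes to at most two values $\kappa(s)$. Therefore

$$\sum_{s\text{ heavy}}\min\{\kappa(s),X_L^{3/2}\}\le3W_L(M).\tag{7}$$

A step in phase 1 has $g_s(X_L)\le\min\{\kappa(s),X_L^{3/2}\}$, and each $s$ is used at most once. By Eqs. (4)–(7), the fallback steps of this phase lose at most $15(1+\varepsilon)^{2-L}LA\le15\varepsilon A$ over all levels.

*Phase 3.* Each network $H$ present at the start of the phase gives rise to at most $N$ steps. In each of them, $g_s(X_{L'})$ is at most the contribution of $\tau_H$ to $W_{L'}(M)$. The fallback steps thus lose at most $5N(1+\varepsilon)^{2-L'}L'A\le5\varepsilon A$ over all levels.

#### 3. Bisections

Suppose that a network with $m>N$ heavy vertices is divided by $z$ bisections. Each of the $z+1$ resulting networks has at least $N/20$ heavy vertices, and each bisection creates at most two new ones. Hence $(z+1)N/20\le m+2z$, which gives $z\le40m/N$.

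Every heavy vertex that survives phase 1 has $g_s(X_L)\ge X_L^{3/2}/2$. By Eq. (7), there are at most $6W_L(M)/X_L^{3/2}$ survivors. The bisections therefore lose at most

$$\sum_M5M^{3/2}\cdot\frac{40}{N}\cdot\frac{6W_L(M)}{X_L^{3/2}}\le\frac{1200\,k^{3L/2}L}{N}\,A\le1200\,\varepsilon A.$$

Altogether, $A-\mathrm{OPT}(G)\le1235\,\varepsilon A$. No edge of the output is larger than the initial $M$. Appendix B and a rescaling of $\varepsilon$ now give both guarantees of the theorem.

#### 4. Time Complexity

Each application adds a node, so there are at most $|V|-2$ applications. Once $M/k<2$, every vertex is heavy and the level empties the pool. The number of levels is therefore polynomial in the input length $|I|$, and each test and application takes polynomial time. The enumeration in Lemma 4 dominates, giving a running time of $|I|^{2^{\mathrm{poly}(1/\varepsilon)}}$. ∎

## IV. Beyond Treewidth Two

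Generic networks are handled in [2] by optimizing a spanning tree. Neither this nor any other polynomial-time method has a useful worst-case guarantee, unless P = NP, even if the network is only one tensor away from a tree.

**Theorem 2.** *For every fixed $\delta\in(0,1)$, it is NP-hard to approximate the optimal contraction cost within a factor $2^{|I|^{1-\delta}}$ when leg sizes are given in binary. This holds for networks that become a tree network after deleting one tensor. Their closures have treewidth at most three.*

The proof is in Appendix A.

## V. Conclusion

General contraction orders of tree tensor networks can be optimized to any fixed relative accuracy in polynomial time. Exact optimization is NP-hard [5]. In terms of the treewidth of the closure, the boundary of approximability lies between two and three.

**Future Work.** The exponent of our running time is far too large for practical use, and we have not implemented the scheme. Lemma 3 holds on every topology, so frames found by fast heuristics may still be useful. We also leave open how far the dependence on $\varepsilon$ can be improved, and whether hyperedges can be supported. Eq. (2) fails in their presence.

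## Appendix A: Proofs

### 1. Lemma 1

Define a *relaxed frame* by requiring only $r(B)\le X$ of a cluster. Root a contraction tree at $s$ and truncate it at the maximal sides with $r\le X$. This gives a relaxed frame whose cost is the sum in the lemma. We show how to make any relaxed frame reduced.

Suppose a cluster $B$ is not tight, and let $W$ attain $r(B)$. Since $f(W)\le X$, the set $W$ contains no vertex $v$ with $r(\{v\})>X$. Replace $B$ by $W$ and remove $W$ from the other clusters. By monotonicity, these still have $r\le X$.

For each edge, the side $Y\supseteq B$ becomes $Y\cup W$. As $B\subseteq Y\cap W$, we have $f(Y\cap W)\ge f(W)$, and Eq. (1) gives $f(Y\cup W)\le f(Y)$. By Eq. (2), no node becomes more expensive. Delete empty branches and suppress nodes of degree two.

If an inner edge has size at most $X$, replace its side avoiding $s$ by one cluster.

Both operations strictly decrease the sum of $q\log_2(\text{size})$ over all edges, which is a polynomially bounded nonnegative integer. We thus reach a reduced frame in polynomially many steps. This proves the second assertion and the inequality "$\le$".

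Conversely, completing a frame to a contraction tree adds only nodes with $r(Y_p)\le X$. This proves "$\ge$". ∎

### 2. Lemma 2

Contraction trees are exactly the $(s,1)$-frames, so it suffices to treat frames. For a partition $P,Q,R,S$ of $V$, let $\Pi$ be the product of the six pairwise weights. The two nodes of the arrangement $PQ|RS$ cost

$$\Pi/w(P,Q)+\Pi/w(R,S).\tag{8}$$

**(a)** First consider a side $Y=P\cup Q$, where $P$ and $Q$ are nonempty and nonadjacent, and either $Y$ is a cluster or $P,Q$ are two sides of a node. We show by induction on $|V\setminus Y|$ that the neighbors of $Y$ lie in one leaf.

This is clear if $V\setminus Y$ is a leaf. Otherwise there is a node with sides $Y,R,S$, and it costs $\Pi$. If both $w(P,R)\ge2$ and $w(Q,S)\ge2$, the arrangement $PR|QS$ costs at most $\Pi$. When $Y$ is not a leaf, this gives a cheaper frame. When $Y$ is a cluster, $P$ and $Q$ are clusters too, and we obtain more leaves at no higher cost. Both are impossible.

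The same holds with $R$ and $S$ exchanged. Since $G$ is connected, we may assume that $P$ is adjacent to $R$. Then $Q$ is not adjacent to $S$, so $Q$ is adjacent to $R$, so $P$ is not adjacent to $S$. Thus $Y$ and $S$ are nonadjacent, and the induction hypothesis for $Y\cup S$ proves the claim.

Now let $P,Q$ be adjacent sides of a node, and use induction on $|P\cup Q|$. If $P$ is disconnected, its neighbors lie in one leaf, and that leaf lies in $Q$. Every component of $P$ is then adjacent to $Q$. If both $P$ and $Q$ were disconnected, $P\cup Q$ would have no neighbor. Hence one of them is connected, and so is their union.

**(b)** Let the inner edge $e$ have the arrangement $PQ|RS$. Two of these four sets are nonadjacent. If all four are connected, this holds because $G$ has no $K_4$ minor, and otherwise it follows from (a).

If the nonadjacent pair is $P,Q$, then (a) shows that $P\cup Q$ is nonadjacent to $R$ or to $S$. The pair $R,S$ is symmetric. We may therefore assume $w(P,R)=1$.

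The size of $e$ is now $w(P,S)w(Q,R)w(Q,S)$. It is at least $f(Q)$ and at least $f(S)$, which means

$$w(P,S)\ge w(P,Q)\quad\text{and}\quad w(Q,R)\ge w(R,S).$$

If either inequality were strict, $PS|QR$ would be cheaper by Eq. (8). Hence $f(Q)$ and $f(S)$ both equal the size of $e$. Starting from a largest edge, we can thus walk along largest edges until we reach a leaf. ∎

### 3. Lemma 3

Root $\tau$ at $s$. Let $Y$ be a side avoiding $s$, and let $B$ be one of the $B_i$. The *pieces* of $Y\cap B$ are its connected components, with one exception. If $Y$ has a single neighbor $u$ and $u\in B$, then all components of $Y$ that lie entirely in $B$ form one piece together.

Call a piece *closed* if it has no neighbor outside $B$. A component of $Y\cap B$ with no such neighbor is a component of $Y$. By Lemma 2(a), $Y\cap B$ therefore has at most one closed piece. If $Y$ is connected, this piece is $Y$ itself.

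We construct all pieces bottom-up, by contractions in the networks $G_{B_i}$. Consider a node $p$ with $Y=Y_p=Y_1\cup Y_2$. Put $\gamma=w(Y_1,Y_2)$ and $\varphi=\min\{1,X/r(Y)\}$, so that $c(p)=f(Y)\gamma$. By Eq. (3), every piece $D$ of $Y\cap B$ satisfies

$$f(D)\le f(Y\cap B)\le\varphi f(Y).$$

We claim that the new pieces, for all the $B_i$ together, can be formed from the old ones at cost at most $\varphi c(p)$.

**Case $\gamma=1$.** By Lemma 2(a), the sets $Y,Y_1,Y_2$ have the same single neighbor $u$. Only the set $B$ containing $u$ can require any work, namely one outer product. It costs at most $\varphi f(Y)$.

**Case $\gamma\ge2$.** Now $Y$ is connected, so the new pieces are components. Each is a union of old pieces. Indeed, all components of an exceptional old piece are adjacent to one vertex of $Y\cap B$.

Suppose a new piece $D$ consists of $h\ge2$ old pieces, and let $\gamma_D=w(D\cap Y_1,D\cap Y_2)\ge2$. The product of the sizes of all legs of these old pieces is $\Pi=f(D)\gamma_D$.

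If two of the old pieces are closed, then one of them is all of $Y_1$ or all of $Y_2$, because one of these sides is connected. That piece is adjacent to all the others. In every case, we can order the old pieces so that each piece after the first is adjacent to an earlier one, and only the first two can be closed.

Contract them in this order. The step that adds piece $j$ does not involve the legs between earlier pieces, of which there are at least $j-2$. Nor does it involve the legs from later pieces to $V\setminus B$, of which there are at least $h-j$. Forming $D$ therefore costs at most

$$(h-1)\,\Pi/2^{h-2}\le\Pi\le\varphi f(Y)\gamma_D.$$

Over all $D$ and all $B_i$, the numbers $\gamma_D\ge2$ come from disjoint sets of legs between $Y_1$ and $Y_2$. Their sum is at most $\gamma$, which proves the claim.

At $Y=V\setminus\{s\}$, the pieces are the components of the $B_i$. Multiplying the components of $B_i$ one after another costs at most $f(B_i)(1+\frac12+\cdots)\le2X$. ∎

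### 4. Lemma 4

Assume $g_s(X)\le\Gamma M^{3/2}$, and let $F$ be an optimal frame with as many leaves as possible.

**Structure.** By Lemma 2(b), all edges have size at most $M$. Every edge that does not end in a cluster has size greater than $X$. For inner edges, this holds because we could otherwise truncate $F$.

A node with no adjacent cluster costs more than $X^{3/2}$, so there are at most $D=\Gamma K^{3/2}$ of them. Delete the clusters and count degrees in the remaining tree. At most $D+2$ nodes have two clusters, and the nodes with one cluster form at most $2D+1$ paths.

Along such a path, Lemma 2(b) excludes three consecutive edge sizes with $x_{j-1}<x_j\ge x_{j+1}$. The sizes are therefore first nonincreasing and then increasing. Cut the path at a smallest edge, and set aside the nodes at which $\lfloor\log_{1+\varepsilon}x_j\rfloor$ changes. In total, this leaves a constant number of individual nodes and a constant number of *runs*. Along each run, suitably oriented, the sizes are nonincreasing and lie within a factor $1+\varepsilon$.

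Consider a run with initial side $P$, clusters $B_1,\dots,B_h$, and final side $Q$. Put

$$\alpha_j=w(B_j,P\cup B_{<j}),\qquad\beta_j=w(B_j,B_{>j}\cup Q).\tag{9}$$

Then $\alpha_j\beta_j\le X$ and $1\le\alpha_j/\beta_j<2$. Each of $\alpha_j,\beta_j$ is either 1 or at least 2, and they are not both 1, so both are at least 2. Thus $B_j$ has neighbors in two leaves and is connected by Lemma 2(a).

The $j$th node costs $f(P\cup B_{<j})\beta_j$. Hence $f(P)\sum_j\beta_j$ overestimates the cost of the run by at most a factor $1+\varepsilon$.

**Enumeration.** Replace every run by one node with the leaf $B_1\cup\dots\cup B_h$. The resulting *outline* has constantly many leaves. Enumerate its shape, the types of its leaves, the orientations of the runs, the vertices in its single-vertex leaves, and the weights between all pairs of leaves. Each weight is a power of $2^{1/q}$ with polynomially bounded exponent, so there are polynomially many choices.

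A choice determines all sizes and node costs of the outline. Keep it if all leaves have size at least 2, the leaves other than runs satisfy Definition 1, and all edges other than those of run leaves have size at most $M$.

**Assignment.** For each choice, we seek an assignment of the vertices to leaves that realizes it. A vertex in a run also receives a position in $\{1,\dots,|V|\}$. The clusters of the run are the connected components of the sets of vertices with equal position. Ordered by position, they must satisfy $\beta_j\le\alpha_j$ and $\alpha_j\beta_j\le X$. Ties do not matter, because tied clusters are nonadjacent.

We minimize the sum of $f(P)\sum_j\beta_j$ over all runs, plus the cost of the other nodes. Any feasible assignment gives a frame of at most this cost. Its edges have size at most $M$, since sizes do not increase along runs. The frame $F$ gives a feasible assignment of value at most $(1+\varepsilon)g_s(X)$.

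The best assignment is found by dynamic programming over a tree decomposition of width two in which each leg is introduced once. A state records:

- the leaf and position of each of the at most three bag vertices;
- which of these vertices are already connected within a run cluster;
- the partial products $\alpha,\beta$ of these at most three unfinished components;
- the partial weight between each pair of outline leaves.

Introducing a leg updates the products and may unite two components. Joining two subproblems multiplies the products and unites components that share a vertex. A cluster is checked and charged when its last vertex leaves the bag. At the root, the pairwise weights must equal the chosen ones. The number of states is polynomial.

If the best value found is at most $(1+\varepsilon)\Gamma M^{3/2}$, we reduce the frame by Lemma 1 and return it. Its cost is at most $(1+\varepsilon)g_s(X)$ whether or not our initial assumption holds. Otherwise that assumption is false, and we report this. ∎

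### 5. Lemma 5

Put $X=M/k$, and call a vertex *light* if it is not heavy. Repeatedly take a vertex $v$ with at most two neighbors and merge it into the neighbor $u$ with the larger weight, keeping the name $u$. Stop when two vertices remain. The size of $u$ does not increase, so every edge of the resulting tree has size at most $M$.

A merge of two light vertices has three edges of size at most $X$ and does not contribute to the sum in Lemma 1. At most $m$ merges decrease the number of heavy vertices, and each costs at most $M^{3/2}$. In every other merge, a heavy vertex absorbs a light one and stays heavy. These merges form at most $2m$ paths in the tree. We rearrange each path so that it contributes at most $9kM\sqrt X$.

Let such a path start with the set $P$ and absorb $B_1,\dots,B_h$, and use the notation of Eq. (9). We have $\beta_j\le\alpha_j$ and $\alpha_j\beta_j\le X$, so $\beta_j\le\sqrt X$.

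When $B_j$ is absorbed, it has at most one other neighbor. It is therefore adjacent to at most one later $B_i$, which we call its *parent*. Let $E_j$ be the set of legs from $P$ to $B_j$ and its descendants, and let $y_j$ be the product of their sizes. The sets $E_j$ are nonempty, and any two are nested or disjoint.

The product of $\beta_i/\alpha_i$ over $B_j$ and its descendants telescopes to $\beta_j/y_j$. All these ratios are at most 1, so $\beta_j\le y_j$ and

$$X<f(P\cup B_{\le j})\le M\beta_j/y_j.$$

In particular, $y_j\le y:=k\sqrt X$.

Suppose $B_j$ and its parent $B_i$ have $E_j=E_i$. Then $B_j$ is the only child of $B_i$, and $\alpha_i=\beta_j$. Hence $f(B_j\cup B_i)=\alpha_j\beta_i\le\alpha_j\beta_j\le X$. We can contract these two light sets first and absorb their union in place of $B_j$. The union has parameters $\alpha_j\ge\beta_i$, and those of the other sets are unchanged. After repeating this, the $E_j$ are distinct and the path costs at most $M\sum_jy_j$.

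Consider distinct nonempty subsets of a leg set with product $z$, any two of which are nested or disjoint. Their products sum to at most $3z-4$. To see this, extend the family to a binary hierarchy and use induction. The base case is $z\le3z-4$ for $z\ge2$, and the step is

$$z_1z_2+(3z_1-4)+(3z_2-4)\le3z_1z_2-4\qquad(z_1,z_2\ge2).$$

The maximal sets $E_j$ have values $y_j\in[2,y]$ whose product is at most $M\le y^2$. These values sum to at most $3y$. Indeed, split their list at the first term where the running product exceeds $y$, if there is one. The earlier terms, this term, and the later terms each sum to at most $y$.

Thus $\sum_jy_j\le9y$. Lemma 1 gives

$$g_s(X)\le mM^{3/2}+18mkM\sqrt X\le20mkM^{3/2}.\qquad∎$$

### 6. Lemma 6

Extend $G$ to a 2-tree, and take a centroid bag $S$ of its tree decomposition into triangles. Every component of $G-S$ contains at most $m/2$ heavy vertices. It also has at most two neighbors in $S$, since the 2-tree has no $K_4$ minor.

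Assign each component to a pair in $S$ that contains its neighbors. Some pair $\{s,t\}$ receives at least $(m-3)/3$ heavy vertices. Collect its components in decreasing order of their number of heavy vertices until their union $U$ contains at least $m/10$. Then $U$ contains at most $m/2$ heavy vertices. The set $U'=V\setminus(U\cup\{s,t\})$ contains at least $m/10$ and is nonadjacent to $U$.

Divide the legs into a graph $H$ on $U\cup\{s,t\}$ and a graph $H'$ on $U'\cup\{s,t\}$. Let $\mu$ and $\mu'$ be their minimum $s$–$t$ cut sizes. By symmetry, assume $\mu\le\mu'$.

A minimum cut of $H$ divides $U$ into two parts. Exchanging $s$ and $t$ if necessary, the part $B$ on the side of $s$ contains at least $m/20$ heavy vertices. Put $B'=V\setminus(B\cup\{s\})$, which contains $U'$.

Enlarging $B'$ without adding $s$ changes only its cut in $H$, which is already minimum. Hence $B'$ is tight.

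To see that $B$ is tight, let $B\subseteq W\not\ni s$. If $t\in W$, then

$$f(W)\ge w(s,B)\,\mu'\ge w(s,B)\,w(B,B')=f(B).$$

If $t\notin W$, write $f_H$ for sizes in $H$. We have $f_H(W\cup\{s\})\ge\mu=f_H(B\cup\{s\})$. Applying Eq. (1) to $W$ and $B\cup\{s\}$ gives $f(W)\ge f_H(W)\ge f_H(B)=f(B)$.

Tight sets have size at most $f(V\setminus\{s\})\le M$. The single node thus costs at most $M^{3/2}$. Lemma 3 with $X=M$ bounds the loss by $M^{3/2}+4M\le5M^{3/2}$. ∎

### 7. Theorem 2

Monien and Sudborough [16] proved that the following problem is NP-complete. Given a tree $T$ with $n$ vertices and polynomially bounded positive integer edge weights, and an integer $b$, is there an ordering of the vertices in which the edges leaving each prefix have total weight at most $b$?

Let $\Delta$ be one more than the total weight of $T$. We may assume $0\le b<\Delta$. Put $\Lambda=(n+7)\Delta$ and extend $T$ as follows.

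- Attach to each vertex $v$ a new leaf $v'$ by an edge of weight $3\Delta$.
- Join a new vertex $s$ to all these $2n$ vertices with weight $\Lambda$.
- Join the output vertex $t$ to each $v$ with weight $\Lambda-\Delta$, and to each $v'$ with weight $\Lambda+\Delta$.

An edge of weight $x$ becomes a leg of size $2^{zx}$, where the integer $z$ is chosen below. Deleting $s$ leaves a tree network with open legs.

A node costs $2^{ze}$, where its *exponent* $e$ is the total weight between its three sides. Put $\theta=(2n+1)\Lambda+3\Delta+b$. We claim that the required ordering exists if and only if some contraction tree has all exponents at most $\theta$.

Consider a node on the path from $s$ to $t$, and let $Y$ be its side containing neither. The edges at $s$ and $t$ contribute

$$(2n+|Y|)\Lambda+d\Delta,$$

where $d$ is the number of primed vertices minus the number of vertices of $T$, both counted in $Y$ together with the side of $s$. If $|Y|\ge2$, this is at least $(2n+1)\Lambda+7\Delta>\theta$. A tree with exponents at most $\theta$ must therefore attach the $2n$ vertices one at a time along this path.

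Consider the node that attaches a vertex $y$. Beyond $(2n+1)\Lambda$ and the edges of $T$, each pair $\{v,v'\}$ contributes as follows, through $d$ and its own edge.

| Position of the pair | Contribution |
|---|---|
| Both before $y$, or both after $y$ | $0$ |
| One before $y$ and one after $y$ | at least $2\Delta$ |
| $y=v$, with $v'$ later | $2\Delta$ |
| $y=v'$, with $v$ later | $4\Delta$ |
| $y$ is the later member | $3\Delta$ |

Since $4\Delta>3\Delta+b$, each $v'$ must directly follow $v$. In any such order, the exponent at $v$ is less than $(2n+1)\Lambda+3\Delta$. The exponent at $v'$ equals $(2n+1)\Lambda+3\Delta$ plus the weight of the edges of $T$ leaving the prefix that ends with $v$. This proves the claim.

A contraction tree has $2n$ nodes. The optimum is therefore at most $2n\cdot2^{z\theta}$ for a positive instance, and at least $2^{z(\theta+1)}$ for a negative one. The input length is at most $zn^{\mathcal O(1)}$. Taking $z$ to be a sufficiently large fixed power of $n$ makes the gap $2^z/(2n)$ exceed $2^{|I|^{1-\delta}}$. ∎

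## Appendix B: Preprocessing

### 1. Rounding

Let $q=\lceil|E|/\varepsilon\rceil$, and round each leg size up to an integer power of $2^{1/q}$. Every size and every cost grows by a factor between 1 and $2^{|E|/q}\le1+\varepsilon$. The exponents are polynomially bounded, and they remain so when legs are fused.

All quantities compared by the algorithm are rational combinations of powers of $2^{1/(2q)}$ with coefficients of polynomial length. They can therefore be compared exactly in polynomial time.

### 2. Disconnected Closures

A closure may be disconnected. For instance, the output vertex of a closed network is isolated. Let the components be $H_1,\dots,H_m$ with $m\ge2$, and let $H_j^+$ be $H_j$ with an added isolated vertex. We claim that

$$\mathrm{OPT}(G)=\sum_j\mathrm{OPT}(H_j^+)+m-2.$$

For "$\le$", join the trees at their added leaves by $m-2$ nodes of cost 1.

For "$\ge$", take an optimal tree and write $c(p)=\prod_jc_j(p)$, where $c_j$ accounts for the legs of $H_j$. Then $c(p)-1\ge\sum_j(c_j(p)-1)$. Restricting the tree to $H_j$ and one outside leaf gives a tree for $H_j^+$ with $|H_j|-1$ nodes. Hence

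$$\sum_p(c_j(p)-1)\ge\mathrm{OPT}(H_j^+)-|H_j|+1.$$

Summing over $j$ proves the claim, since the original tree has $|V|-2$ nodes.

It remains to approximate $\mathrm{OPT}(H^+)$ for connected $H$. A single vertex needs no work. Otherwise, $\mathrm{OPT}(H^+)$ is the minimum, over trees of $H$, of the cost plus the smallest edge size.

If $|H|>\varepsilon^{-3}+2$, run Algorithm 1 on $H$. Its output has cost $C\ge\varepsilon^{-3}$. By Eq. (2), it has an edge of size at most $C^{2/3}\le\varepsilon C$, and we attach the isolated vertex there.

For smaller $H$, use exhaustive search. The bound on intermediate tensors still holds. Each exchange in the proof of Lemma 2 replaces an edge that is at least as large as an adjacent one, so it cannot increase the smallest edge size. Lemma 2 therefore also applies to the trees found by this search.
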